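\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools,enumerate,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\q}{\bm{q}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bu}{\bm{u}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\bo}{\bm{0}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\bth}{\bm{\vartheta}}
\newcommand{\bP}{\bm{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dR}{d_{\mathrm{R}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{ass}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{Model Predictive Control: Sharp Limits to Stage-Cost Design\\ with Inexact Privileged Coordinates}
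\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stage costs written in privileged coordinates make model predictive control (MPC) without terminal conditions stabilizing for nonholonomic systems. However, these coordinates depend on the model. We ask whether a better stage cost could tolerate errors in them, assuming bounded inputs, a regular setpoint, and costs that never rate moving cheaper than resting. Let the degree of nonholonomy be $r\geq3$, and let the system depend nondegenerately on parameters, such as the two lengths and the heading offset of an articulated vehicle. We prove that every fixed Lipschitz stage cost fails to stabilize for almost every parameter value and every horizon, even though the prediction model is exact. The same holds for every H\"older exponent above $\sigma/(r-1)$, where $\sigma=1$ for kinematic systems and $\sigma=1/2$ with dynamic extension. At the exponent $\sigma/(r-1)$, a single cost locally stabilizes all systems of degree $r$ for long enough horizons. Furthermore, for chained systems and exponential convergence certified by the value function, coordinate errors of order $k<r$ can be tolerated with a H\"older exponent $a\leq1$ if and only if $a(r-k)\leq\sigma$.
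\end{abstract}

\noindent\textbf{Keywords:} Model Predictive Control, Nonholonomic System, Privileged Coordinates, Fundamental Limitations

\section{Introduction}

If the linearization at the setpoint is stabilizable, choosing a stage cost for model predictive control (MPC) without terminal conditions requires no knowledge of the plant: any positive definite quadratic cost is locally stabilizing for a long enough horizon. Nonholonomic systems behave differently. M\"uller and Worthmann~\cite{MW17} showed that, for the differential-drive robot with quadratic costs, there are states arbitrarily close to the setpoint at which it is optimal not to move. This was extended to further driftless systems in~\cite{CGW20,REKE23}. These proofs rely on the cost being quadratic.

The remedy has been to adapt the cost to the system. Non-quadratic costs were found for the differential-drive robot in~\cite{WMZ16}, derived from homogeneous approximations in~\cite{CGW20}, and connected to sub-Riemannian geometry in~\cite{REKE23}. Krendelsberger et al.~\cite{K26} recently reduced the design, with and without dynamic extension, to two ingredients: the nonholonomic weights and a system of privileged coordinates. The weights are integers and, for the usual vehicles, do not depend on the physical parameters. The coordinates are polynomials whose coefficients do. A natural next simplification would be to dispense with them, or at least to find a cost for which approximate coefficients suffice.

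Results on other controllers do not decide whether this is possible. Continuous homogeneous stabilizers of driftless systems can be destabilized by small model errors~\cite{LMS99}, whereas suitably iterated open-loop controls withstand them~\cite{BR95,MS99}. In our setting, moreover, the optimizer is given the true model, and only the cost is inexact.

The present paper shows that this simplification is impossible for Lipschitz costs as soon as the degree of nonholonomy $r$ is at least three. Throughout, inputs are bounded, the setpoint is regular, and moving is never cheaper than resting. Our main result states that, in any nondegenerate family of systems, a fixed Lipschitz stage cost stabilizes at most a set of parameters of measure zero. The cost need not be convex, homogeneous, or a sum of powers, and the horizon may depend on the parameter. We also determine exactly how much regularity has to be given up to escape this conclusion. The critical H\"older exponent is $1/(r-1)$ for kinematic systems and $1/(2r-2)$ with dynamic extension.

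We then turn to the nonlinear terms of the privileged coordinates, which Bella\"iche's algorithm computes up to degree $r-1$. For every kinematic system, the terms of degree $r-1$ may be inexact, even with a polynomial cost. For chained systems and Lipschitz costs, no lower degree tolerates general errors if exponential convergence certified by the value function is required. With dynamic extension, degree $r-1$ does not tolerate them either.

As in~\cite{MW17}, we disprove stability by finding states at which resting is optimal. To locate them for an arbitrary cost, we touch a rescaled power of the cost from below by affine functions and measure the set of slopes with a strongly convex contact. This device comes from Alexandrov's theorem and the Alexandrov--Bakelman--Pucci method, see~\cite{EG15,CC95}.

Section~\ref{sec:problem} describes the setting, and Section~\ref{sec:main} presents the three theorems and the propositions on which they rest. Section~\ref{sec:example} treats the articulated vehicle of~\cite{K26}. The remaining proofs are given in Sections~\ref{sec:stall} and~\ref{sec:higher}, and Section~\ref{sec:concl} concludes.

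\medskip
\noindent\textit{Notation}: The Euclidean norm is $|\cdot|$, the open ball of radius $R$ around $\bxi$ is $B_R(\bxi)$, and $\bar B_R$ is the closed ball around the origin. Positive constants $c,C$ may change from line to line, and $A\asymp A'$ means $cA\leq A'\leq CA$. We abbreviate $\chi(s)\coloneqq\min\{s^2,s\}$.

\section{Problem Formulation}\label{sec:problem}

\subsection{Nonholonomic Systems with and without Dynamic Extension}

We study the two system classes of~\cite{K26}, with position $\q\in\R^n$, velocity $\bv\in\R^m$, $m<n$, and the origin as setpoint:
\begin{align}
\dot\q&=\bm G(\q)\bv=\textstyle\sum_{j=1}^m\bm g_j(\q)v_j, & \x&=\q,\quad \bu=\bv, & \sigma&\coloneqq1,\tag{K}\label{eq:K}\\
\dot\q&=\bm G(\q)\bv,\quad \bm M(\q)\dot\bv=\bm B(\q)\bu, & \x&=(\q,\bv), & \sigma&\coloneqq\tfrac12.\tag{D}\label{eq:D}
\end{align}
The input takes values in a compact convex set $\U\subset\R^m$ with $\bo$ in its interior. The meaning of $\sigma$ is that a rest-to-rest motion of small length $\eps$ takes a time of order $\eps^\sigma$. Let $\Delta^i(\q)$ be the span at $\q$ of the Lie brackets of the $\bm g_j$ of length at most $i$. All systems below satisfy the following assumption.

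\begin{ass}\label{ass:sys}
The maps $\bm G,\bm M,\bm B$ are smooth on a neighborhood of the origin, $\bm G$ has rank $m$, and $\bm M,\bm B$ are invertible. The dimensions of the $\Delta^i$ are constant near the origin, and $\Delta^{r-1}(\bo)\neq\Delta^r(\bo)=\R^n$.
\end{ass}

The weights are $w_i\coloneqq\min\{s:\dim\Delta^s(\bo)\geq i\}$, and we set $N(\z)\coloneqq\max_i|z_i|^{1/w_i}$. The nonholonomic order of a function at $\q_0$ is the least number of Lie derivatives along the $\bm g_j$ that produces a nonzero value at $\q_0$. Coordinates are privileged at $\q_0$ if each $z_i$ has order $w_i$. The sub-Riemannian distance $\dR$ is the infimum of $\int|\bv|\,\dd t$ over connecting trajectories of~\eqref{eq:K}. We use the following facts for $\q,\q_0$ near the origin, see~\cite{Bel96,Jean14} for the first two and~\cite{NSW85,Mor00} for the third.
\begin{enumerate}
\item[(G1)] Bella\"iche's algorithm yields privileged coordinates $\z(\q;\q_0)$ at $\q_0$ that are smooth in $(\q,\q_0)$. In them, the order of a smooth function is the least weighted degree occurring in its Taylor series. The gradients at $\q_0$ of the $z_i$ with $w_i=r$ form a basis of $\Delta^{r-1}(\q_0)^\perp$.
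\item[(G2)] Uniformly, $\dR(\q_0,\q)\asymp N(\z(\q;\q_0))$. In particular, $\dR(\q_0,\q)\leq C|\q-\q_0|^{1/r}$.
\item[(G3)] The point $\q$ can be joined to the origin by a bounded number of integral curves of the fields $\pm\bm g_j$, each of duration at most $C\dR(\bo,\q)$.
\end{enumerate}
We write $\z(\q)\coloneqq\z(\q;\bo)$.

\subsection{Model Predictive Control}

Given a horizon $T$ and a sampling time $\delta\in(0,T)$, the controller solves
\begin{equation}\label{eq:ocp}
V_T(\hat\x)\coloneqq\inf_{\bu}J_T(\hat\x,\bu),\qquad J_T(\hat\x,\bu)\coloneqq\int_0^T\ell(\x(t),\bu(t))\,\dd t,\qquad \x(0)=\hat\x,
\end{equation}
over all measurable $\U$-valued inputs whose solution exists on $[0,T]$. It applies a minimizer on $[0,\delta)$ and repeats. Our results hold for any selection of minimizers. The \emph{resting cost} $L(\q)$ is the value of $\ell$ at position $\q$ with $\bv=\bu=\bo$.

\begin{ass}\label{ass:cost}
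The stage cost $\ell$ is continuous and nonnegative, $L(\bo)=0$, and there is $R_0>0$ such that $\ell(\x,\bu)\geq L(\q)>0$ whenever $0<|\q|\leq R_0$.
\end{ass}

This covers the costs of~\cite{K26}, which add powers of the velocities and inputs to
\begin{equation}\label{eq:mixed}
L(\q)=\sum\nolimits_{i=1}^nQ_i|z_i(\q)|^{d/w_i},\qquad d,Q_i>0.
\end{equation}

\begin{definition}
A position $\q_0\neq\bo$ is a \emph{stall position} for the horizon $T$ if $\bu\equiv\bo$ is the unique minimizer of~\eqref{eq:ocp} when the system starts at rest in $\q_0$.
\end{definition}

A closed loop started there never moves. If stall positions accumulate at the origin, the origin is therefore not asymptotically stable for any sampling time.

\begin{definition}\label{def:exp}
The closed loop has \emph{certified exponential convergence} if the origin is locally asymptotically stable and there are $C,c>0$ such that all closed-loop trajectories starting near it satisfy $|\x(t)|\leq Ce^{-ct}$ for $t\geq0$ and $V_T(\x(i\delta))\leq V_T(\x(0))$ for $i\in\mathbb N$.
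\end{definition}

\begin{rem}
For~\eqref{eq:K}, the condition on $V_T$ follows from Assumption~\ref{ass:cost}, by an argument from~\cite[Rem.~2]{CGW20}. Optimal trajectories starting near the origin stay in $\bar B_{R_0}$ by Lemma~\ref{lem:conf}(i) in the appendix. Along them, $L$ is minimal at time $T$, since otherwise stopping earlier would be cheaper. Dropping the first $\delta$ time units and resting at the end thus does not increase the cost.
\end{rem}

\subsection{Inexact Design Data}

The prediction model in~\eqref{eq:ocp} is always the true system. We consider two kinds of errors in the cost. First, one cost may have to serve a family of systems.

\begin{ass}[Nondegenerate family]\label{ass:fam}
The parameter $\bpi$ ranges over an open subset $\Pi$ of a Euclidean space. On a neighborhood of $\{\bo\}\times\Pi$, the map $\bm G(\q;\bpi)$ is smooth and the dimensions of the $\Delta^i_{\bpi}(\q)$ are constant. The map $(\bpi,\bxi)\mapsto\bxi\in\R^n$ is a submersion on the manifold
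\[
\mathcal E\coloneqq\{(\bpi,\bxi):\ \bpi\in\Pi,\ \bxi\neq\bo,\ \bxi\perp\Delta^{r-1}_{\bpi}(\bo)\}.
\]
\end{ass}

In words, the normals of $\Delta^{r-1}_{\bpi}(\bo)$, which are the hardest directions to steer in, can be tilted in every direction by changing the parameters. The set $\Pi$ may be arbitrarily small.

Second, the cost may be evaluated in coordinates with an error of order $k$. Let $\mathcal H_k$ be the space of homogeneous polynomial maps $\R^n\to\R^n$ of degree $k$. For $\bP\in\mathcal H_k$, let $\Phi_{\bP}$ be the local inverse of $\mathrm{id}+\bP$, where invertibility is assumed if $k=1$. By $\ell_{\bP}$ we denote any continuous nonnegative stage cost that, for $\q$ near the origin, equals $\ell$ with $\q$ replaced by $\Phi_{\bP}(\q)$. Errors of order $k\geq r$ keep the coordinates privileged and are covered by~\cite{K26}, so only $k<r$ is of interest.

\section{Limits of Stabilizing Model Predictive Control}\label{sec:main}

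\subsection{Parameter Errors: Loss of Stability}

\begin{theorem}\label{th:ae}
Consider a family of systems~\eqref{eq:K} or~\eqref{eq:D} with $r\geq3$ that satisfies Assumptions~\ref{ass:sys} and~\ref{ass:fam}. Let $\ell$ be independent of $\bpi$ and satisfy Assumption~\ref{ass:cost}. Suppose that
\begin{equation}\label{eq:hoelder}
\liminf_{\q\to\bo}\frac{L(\q)}{|\q|^a}<\infty\qquad\text{for some }a>\frac{\sigma}{r-1},
\end{equation}
as is the case if $L$ is Lipschitz or $a$-H\"older near the origin. Then there is a set $\Pi_0\subset\Pi$ of measure zero such that, for every $\bpi\in\Pi\setminus\Pi_0$ and every $T>0$, stall positions accumulate at the origin. In particular, no horizon and no sampling time render the origin asymptotically stable for such $\bpi$.
\end{theorem}

\begin{cor}\label{cor:lin}
Fix one system with $r\geq3$ and a cost that satisfies Assumption~\ref{ass:cost} and~\eqref{eq:hoelder}. For almost every matrix $\bm A\in\R^{n\times n}$, the cost obtained by replacing $\q$ with $\bm A\q$ is not stabilizing for any horizon. This applies to~\eqref{eq:mixed} for every $d>\sigma/(r-1)$.
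\end{cor}

\begin{proof}
In the coordinates $\bm A\q$, the cost is fixed and the system depends on the invertible matrix $\bm A$. The normals are $\bm A^{-\top}\bxi_0$ with $\bxi_0\perp\Delta^{r-1}(\bo)$, and $\bm A\mapsto\bm A^{-\top}\bxi_0$ is a submersion for $\bxi_0\neq\bo$. The cost~\eqref{eq:mixed} satisfies~\eqref{eq:hoelder} with $a=d$ along the $z_1$-axis.
\end{proof}

To prove the theorem, we introduce a certificate for stalling that does not involve the horizon.

\begin{definition}\label{def:contact}
Let $b\in(0,1)$, $K\geq1$, $\rho,\lambda>0$, and
\begin{equation}\label{eq:f}
f(\y)\coloneqq\big(1+L(\rho\y)/\lambda\big)^{1/b},\qquad|\y|\leq R_0/\rho.
\end{equation}
A position $\q_0=\rho\y_0\neq\bo$ is a \emph{$(b,K)$-contact at scale $(\rho,\lambda)$} if there is $\bet\perp\Delta^{r-1}(\q_0)$ such that $|\y_0|,|\bet|,f(\y_0)\leq K$ and, for all $|\y|\leq R_0/\rho$,
\begin{equation}\label{eq:contact}
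f(\y)\geq|\y|,\qquad f(\y)\geq f(\y_0)+\bet^\top(\y-\y_0)+K^{-1}\chi(|\y-\y_0|).
\end{equation}
\end{definition}

\begin{proposition}\label{prop:stall}
Fix a system with $r\geq3$, a cost satisfying Assumption~\ref{ass:cost}, $b\in(\sigma/(r-1),1)$, $K\geq1$, and $T>0$. If $\rho$ and $\lambda$ are sufficiently small, every $(b,K)$-contact at scale $(\rho,\lambda)$ is a stall position.
\end{proposition}
\begin{proof}See Section~\ref{subsec:stall}.\end{proof}

\begin{proposition}\label{prop:contact}
In the setting of Theorem~\ref{th:ae}, let $0<b<\min\{a,1\}$. For almost every $\bpi$, there are $K\geq1$ and $(b,K)$-contacts at a sequence of scales tending to $(0,0)$.
\end{proposition}
\begin{proof}See Section~\ref{subsec:contact}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ae}]
Choose $b$ with $\sigma/(r-1)<b<\min\{a,1\}$, and let $\Pi_0$ be the exceptional set of Proposition~\ref{prop:contact}. It does not depend on $T$. For $\bpi\notin\Pi_0$, the contacts tend to the origin because $|\q_0|\leq K\rho$. By Proposition~\ref{prop:stall}, for each $T$ all but finitely many of them are stall positions.
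\end{proof}

\subsection{Errors of Any Order: Loss of Exponential Convergence}

Our second lower bound concerns systems that admit a smooth function $\zeta$ with
\begin{equation}\label{eq:zeta}
\zeta(\bo)=0,\qquad\nabla\zeta(\bo)\neq\bo,\qquad\mathcal L_{\bm g_j}\zeta(\q)=O(|\q|^{r-1}),\quad j=1,\dots,m.
\end{equation}
This property is invariant under changes of coordinates and of the frame $\bm g_j$. It holds for the chained form $\dot q_1=v_1$, $\dot q_2=v_2$, $\dot q_i=q_{i-1}v_1$, $3\leq i\leq n=r+1$. Indeed, $\zeta=\sum_{i=0}^{r-1}(-q_1)^iq_{n-i}/i!$ satisfies $\dot\zeta=(-q_1)^{r-1}v_2/(r-1)!$.

\begin{theorem}\label{th:order}
Consider a system~\eqref{eq:K} or~\eqref{eq:D} that satisfies Assumption~\ref{ass:sys} and~\eqref{eq:zeta}, and let $1\leq k<r$. Let $\ell$ satisfy Assumption~\ref{ass:cost} and $L(\q)=O(|\q|^a)$, where
\[
\min\{a,1\}\,(r-k)>\sigma.
\]
Then all $\bP\in\mathcal H_k$ for which $\ell_{\bP}$ yields certified exponential convergence for some $T>\delta>0$ lie in one affine hyperplane of $\mathcal H_k$.
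\end{theorem}
\begin{proof}See Section~\ref{subsec:order}.\end{proof}

\subsection{A Matching Design}

The thresholds in Theorems~\ref{th:ae} and~\ref{th:order} are attained by capping the weights at the order of the error. Let $\tilde\z$ be any smooth local coordinates with $\tilde\z(\q)=\z(\q)+O(|\q|^k)$. Set $\bar w_i\coloneqq\min\{w_i,k\}$ and
\[
S(\x)\coloneqq\sum_{i=1}^n|\tilde z_i(\q)|^{k/\bar w_i}\ \text{ for~\eqref{eq:K}},\qquad
S(\x)\coloneqq\sum_{i=1}^n|\tilde z_i(\q)|^{k/\bar w_i}+|\bv|^{2k}\ \text{ for~\eqref{eq:D}}.
\]

\begin{theorem}\label{th:design}
Consider any system~\eqref{eq:K} or~\eqref{eq:D} that satisfies Assumption~\ref{ass:sys}. Let $1\leq k<r$ and $a>0$ satisfy
\begin{equation}\label{eq:trade}
\min\{a,1\}\,(r-k)\leq\sigma.
\end{equation}
Let $\ell\geq0$ be continuous and, for $\x$ near the origin, of the form $\ell(\x,\bu)=\Lambda(\x)(1+|\bu|^2)$ with $\Lambda\asymp S^a$. Then, for every $\delta>0$ and all sufficiently large $T$, minimizers of~\eqref{eq:ocp} exist near the origin and the closed loop has certified exponential convergence.
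\end{theorem}

For $a\leq1$, the choice $\Lambda=S^a$ is $a$-H\"older and satisfies Assumption~\ref{ass:cost}. Since $\tilde\z\circ\Phi_{\bP}$ is again an admissible choice of $\tilde\z$, the theorem applies to $\ell_{\bP}$ for every $\bP$. Hence Theorem~\ref{th:order} is sharp. For $k=1$, we may take $\tilde\z=\q$ and obtain
\[
\ell=|\q|^{\frac1{r-1}}(1+|\bv|^2)\ \text{ for~\eqref{eq:K}},\qquad
\ell=(|\q|+|\bv|^2)^{\frac1{2r-2}}(1+|\bu|^2)\ \text{ for~\eqref{eq:D}}.
\]
These costs contain no model data except $r$, so Theorem~\ref{th:ae} is sharp as well.

\begin{rem}
For~\eqref{eq:K} and $k=r-1$, condition~\eqref{eq:trade} holds for every $a$. Thus $\Lambda=\sum_i\tilde z_i^{\,2(r-1)!/\bar w_i}$, a polynomial if $\tilde\z$ is, tolerates arbitrary errors of degree $r-1$. For $r=2$, this gives the cost $|\q|^2(1+|\bv|^2)$ for all kinematic systems, so the hypothesis $r\geq3$ cannot be removed from Theorem~\ref{th:ae}. Unlike in~\cite{K26}, the input penalty in Theorem~\ref{th:design} vanishes at the setpoint.
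\end{rem}

\begin{proposition}\label{prop:growth}
In the setting of Theorem~\ref{th:design}, there is $\gamma>0$ such that $V_T(\x)\leq\gamma\Lambda(\x)$ for all $T>0$ and all $\x$ in a ball $\mathcal X$ around the origin.
\end{proposition}
\begin{proof}See Section~\ref{subsec:growth}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:design}]
We give the usual argument from cost controllability, cf.~\cite{CGW20}, since we need the rate. After shrinking $\mathcal X$, we have $|\dot\x|\leq C$ and $\ell\geq\Lambda(\x)\geq c|\x|^{2ka}$ on $\mathcal X$. Hence, for $\hat\x$ near the origin, all trajectories of small cost stay in a compact subset of the interior of $\mathcal X$ and satisfy
\begin{equation}\label{eq:Vlow}
\max\nolimits_{t\in[0,T]}|\x(t)|^{2ka+1}\leq CJ_T(\hat\x,\bu).
\end{equation}
A minimizer exists by the direct method, since the dynamics are affine and $\ell$ is convex in $\bu$. Along it, $W(t)\coloneqq\int_t^T\ell=V_{T-t}(\x(t))$ satisfies $W\leq-\gamma\dot W$, so $W(\delta)\leq e^{-\delta/\gamma}V_T(\hat\x)$. At some $t^*\in[\delta,T]$, we have $\Lambda(\x(t^*))\leq V_T(\hat\x)/(T-\delta)$. Following the minimizer until $t^*$ and then using Proposition~\ref{prop:growth} gives
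\[
V_T(\x(\delta))\leq\Big(e^{-\delta/\gamma}+\frac{\gamma}{T-\delta}\Big)V_T(\hat\x).
\]
The factor is less than one for large $T$. By~\eqref{eq:Vlow}, the step can be iterated if $V_T(\hat\x)$ is small, and the closed loop satisfies $|\x(t)|^{2ka+1}\leq Ce^{-ct}\Lambda(\hat\x)$.
\end{proof}

\section{Inexact Design: Example}\label{sec:example}

\subsection{Arbitrary Stage Costs}

Consider the articulated vehicle of~\cite{K26} with lengths $l_1,l_2>0$. We allow for an offset $\theta$ between the heading coordinate $q_3$ and the frame in which the position is measured. With $\varphi=q_3+\theta$ and $D=l_1\cos q_4+l_2$,
\[
\bm g_1=\begin{bmatrix}\cos\varphi\\ \sin\varphi\\ \sin q_4/D\\0\end{bmatrix},\qquad
\bm g_2=\begin{bmatrix}0\\0\\ l_2/D\\1\end{bmatrix},\qquad
\bm g_3=[\bm g_1,\bm g_2]=\begin{bmatrix}l_2\sin\varphi/D\\-l_2\cos\varphi/D\\-(l_1+l_2\cos q_4)/D^2\\0\end{bmatrix}.
\]
These fields are independent near the origin and orthogonal to
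\[
\bom(\q)=\big[-l_1\sin\varphi-l_2\sin(\varphi-q_4),\ \ l_1\cos\varphi+l_2\cos(\varphi-q_4),\ \ -l_2D,\ \ l_2^2\big]^\top.
\]
Since $\bom^\top[\bm g_1,\bm g_3]=1$ at the origin, $r=3$. With $l=l_1+l_2$, the nonzero normals of $\Delta^2(\bo)$ are
\[
\bxi=s\,\big[-\sin\theta,\ \cos\theta,\ -l_2,\ l_2^2/l\big]^\top,\qquad s\neq0.
\]
The Jacobian of $(s,\theta,l_2,l_1)\mapsto\bxi$ is block triangular and invertible, so Assumption~\ref{ass:fam} holds for $\bpi=(l_1,l_2,\theta)$. By Theorem~\ref{th:ae}, no cost satisfying Assumption~\ref{ass:cost} with a H\"older exponent above $1/2$ stabilizes a set of these vehicles of positive measure. With dynamic extension, the bound is $1/4$.

\subsection{The Mixed-Exponents Stage Cost}

The cost simulated in~\cite{K26} is designed for $l_1=l_2=1$ and $\theta=0$. Its resting cost is
\[
L=Q_1z_1^6+Q_2z_2^6+Q_3|z_3|^3+Q_4z_4^2,\qquad\z=[q_1,\ q_4,\ q_4-2q_3,\ 2(q_2-q_3)+q_4]^\top.
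\]
In this subsection, $\z$ denotes these nominal coordinates. Define $\bom^z$ by $(\bom^z)^\top\dd\z=\bom^\top\dd\q$. Then
\[
\bom^z(\bo)=\tfrac12\big[-2l\sin\theta,\ \ l_2(l_2-l_1),\ \ l(l_2-\cos\theta),\ \ l\cos\theta\big]^\top.
\]
Let $\eps_0$ be the smallest modulus of these four entries. For a small parameter error in a generic direction, $\eps_0$ is of the order of the error.

\begin{proposition}
For this stage cost, the following hold.
\begin{enumerate}[(i)]
\item For the kinematic vehicle and $\bpi$ in a compact set, there is $c>0$ such that, whenever $0<h\leq c\eps_0/(1+T)$, there is a stall position with $\max_i|z_i|=h$.
\item If $\theta=0$ and $l_2\notin\{1,l_1\}$, stall positions accumulate at the origin for every $T$, with and without dynamic extension.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\z$ in a small cube $[-h,h]^4$, there is a unique $s>0$ such that $(\nabla L)^{-1}(s\bom^z(\z))$ lies on the boundary of the cube, and this point depends continuously on $\z$. Brouwer's theorem gives a boundary point $\z^0$ with $\nabla L(\z^0)=s\bom^z(\z^0)$. Suppose that all $z_i^0$ are nonzero, and let $\kappa\coloneqq\min_i|\omega^z_i(\z^0)/z_i^0|$. Each summand of $L$ is a convex function of $z_i^2$, so
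\[
L(\z)\geq L(\z^0)+s\,\bom^z(\z^0)^\top(\z-\z^0)+\tfrac12s\kappa|\z-\z^0|^2.
\]
Consider a trajectory that starts at rest in $\z^0$ and costs at most $TL(\z^0)\leq CTh^2$. By Lemma~\ref{lem:conf}(i), it stays near the origin. Lemma~\ref{lem:normal} below then gives
\[
J_T-TL(\z^0)\geq s\big(\tfrac12\kappa-C(1+T)\big)\int_0^T|\z-\z^0|^2\,\dd t.
\]
For~\eqref{eq:K}, the constants are independent of $T$ and locally uniform in $\bpi$. Thus $\z^0$ is a stall position if $\kappa>2C(1+T)$.

In case~(i), $|\omega_i^z(\z^0)|\geq\eps_0/2$. Hence all $z_i^0$ are nonzero and $\kappa\geq\eps_0/(2h)$. In case~(ii), let $h\to0$. Then $s\asymp|z_4^0|\to0$, $|z_3^0|\asymp s^{1/2}$, and $|z_2^0|\asymp s^{1/5}$. From $\omega_1^z=\frac12(l_2-l_1)z_2+\frac12lz_3+O(z_2^2+z_3^2)$, we get $|\omega^z_1(\z^0)|\asymp s^{1/5}$ and $|z_1^0|\asymp s^{6/25}$. Hence $\kappa\asymp s^{-1/25}\to\infty$.
\end{proof}

\section{Parameter Errors: Construction of Stall Positions}\label{sec:stall}

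\subsection{Contacts Are Stall Positions}\label{subsec:stall}

We first bound the progress that a trajectory can make normal to $\Delta^{r-1}$. A bound in terms of its length would not suffice, since the cost need not penalize length. We use its Euclidean excursion instead.

\begin{lem}\label{lem:normal}
Let $r\geq3$. There are $R,C>0$ with the following property. Let $\q:[0,T]\to\bar B_R$ solve $\dot\q=\bm G(\q)\bv$, and put $\q_0=\q(0)$, $e=|\q-\q_0|$, and $A=\int_0^Te|\bv|\,\dd t$. Then, for all $\bet\perp\Delta^{r-1}(\q_0)$ and $t\in[0,T]$,
\begin{equation}\label{eq:normal}
|\bet^\top(\q(t)-\q_0)|\leq C|\bet|\Big(e(t)^2+\int_0^T\min\{e^2,\,eA^{(r-2)/2}\}\,|\bv|\,\dd\tau\Big).
\end{equation}
\end{lem}

\begin{proof}
We work in the coordinates $\z=\z(\cdot\,;\q_0)$ on a small Euclidean ball, so that $N=N(\z)\leq1$ and $|\z|\asymp e$. By~(G1), all constants are uniform in $\q_0$. Write $\z=(\z',\z'')$, where $\z'\in\R^m$ has weight one. The velocity $\bv$ is a smooth invertible linear function of $\dot\z'$. Hence
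\[
\dot z_i=\sum\nolimits_{j\leq m}Z_{ij}(\z)\dot z_j,\qquad i>m,
\]
where $Z_{ij}$ has order at least $w_i-1$. By Taylor's formula, $|Z_{ij}|\leq CN^{w_i-1}$ and $|\partial_pZ_{ij}|\leq CN^{\max\{w_i-1-w_p,0\}}$. For $i>m$, define $\zeta_i\coloneqq z_i-\sum_{j\leq m}z_jZ_{ij}(\bo,\z'')$. Then
\[
\dot\zeta_i=\sum_{j\leq m}\big(Z_{ij}(\z)-Z_{ij}(\bo,\z'')\big)\dot z_j-\sum_{j\leq m<p}z_j\,\partial_pZ_{ij}(\bo,\z'')\,\dot z_p.
\]
The mean value theorem and $|\dot z_p|\leq CN^{w_p-1}|\bv|$ give the first of the two estimates
\begin{equation}\label{eq:zetadot}
|\dot\zeta_i|\leq CeN^{w_i-2}|\bv|,\qquad\quad|\dot\zeta_i|\leq Ce^2|\bv|\quad\text{if }w_i\geq3.
\end{equation}
For the second, note that $\partial_pZ_{ij}(\bo)=0$ for $p\leq m$ if $w_i\geq3$, and that $|\dot z_p|\leq C|\z||\bv|$ for $p>m$.

Let $N_*$ be the maximum of $N$ along the trajectory. For $i\leq m$, integrating $2z_i\dot z_i$ gives $z_i^2\leq CA$. For $i>m$, the definition of $\zeta_i$ and~\eqref{eq:zetadot} then give
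\[
|z_i|\leq CAN_*^{w_i-2}+CA^{1/2}N_*^{w_i-1}.
\]
At an index and a time where $N_*$ is attained, we obtain $N_*^2\leq CA+CA^{1/2}N_*$. Hence $N_*\leq CA^{1/2}$.

For $w_i=r$, it now follows from~\eqref{eq:zetadot} that $|\zeta_i(t)|$ is at most a constant times the integral in~\eqref{eq:normal}. Moreover, $\zeta_i=\nabla z_i(\q_0)^\top(\q-\q_0)+O(e^2)$. By~(G1), $\bet$ is a combination of these gradients with coefficients $O(|\bet|)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stall}]
Constants may depend on $T$, $K$, and $b$, but not on the scale or the contact. Start at rest in the contact $\q_0=\rho\y_0$, and let $\bu$ be any input with $J_T\leq TL(\q_0)$. We have to show that $\bu=\bo$ almost everywhere.

Take $R\leq R_0$ as in Lemma~\ref{lem:normal}. Since $L(\q_0)\leq K^b\lambda$, Lemma~\ref{lem:conf}(i) shows that, for small scales, the trajectory stays in $\bar B_R$ with $|\bv|\leq C$. Put $\y=\q/\rho$, $e=|\q-\q_0|$, and $s=e/\rho$. Assumption~\ref{ass:cost} and~\eqref{eq:f} yield
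\begin{equation}\label{eq:better}
\int_0^T\big(f(\y)^b-f(\y_0)^b\big)\,\dd t\leq0.
\end{equation}
As $s\leq f(\y)+K$, it follows that
\[
I\coloneqq\int_0^T\min\{s^2,s^b\}\,\dd t\leq\int_0^Ts^b\,\dd t\leq C.
\]
Set $\eps\coloneqq\rho^{b/(b+\sigma)}$, so that $e^b=\eps^{b+\sigma}s^b$. Lemma~\ref{lem:conf}(ii) gives $e\leq C\eps$ and $|\bv|\leq C\eps^{1-\sigma}$. Therefore
\[
e|\bv|\leq C\eps^{2-b-\sigma}e^b=C\eps^2s^b,\qquad A\leq C\eps^2.
\]
The integrand in~\eqref{eq:normal} is thus at most $C\rho^2s^2$ where $s\leq1$ and at most $C\eps^rs^b$ where $s\geq1$. In addition, $e^2/\rho\leq\max\{\rho,e\}\chi(s)$. Dividing~\eqref{eq:normal} by $\rho$ gives
\[
|\bet^\top(\y-\y_0)|\leq\Theta\,(\chi(s)+I),\qquad\Theta\coloneqq C(\rho+\eps+\eps^r/\rho).
\]
The condition $b>\sigma/(r-1)$ is equivalent to $rb/(b+\sigma)>1$, so $\Theta\to0$ as $\rho\to0$.

For small $\rho$, we have $\Theta\leq1/(2K)$ and $\Theta I\leq1/2$. Then~\eqref{eq:contact} gives $f(\y)\geq f(\y_0)+\chi(s)/(2K)-\Theta I$. The map $t\mapsto t^b$ is $2$-Lipschitz on $[1/2,\infty)$, and $1\leq f(\y_0)\leq K$. Hence
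\[
f(\y)^b\geq\Big(f(\y_0)+\frac{\chi(s)}{2K}\Big)^b-2\Theta I\geq f(\y_0)^b+c\min\{s^2,s^b\}-2\Theta I.
\]
Inserting this into~\eqref{eq:better} yields $(c-2\Theta T)I\leq0$, so $I=0$ for small $\rho$. Thus $\q\equiv\q_0$, and Assumption~\ref{ass:sys} implies $\bv=\bu=\bo$ almost everywhere.
\end{proof}

\subsection{Existence of Contacts}\label{subsec:contact}

Lemma~\ref{lem:alex} in the appendix provides the second inequality in~\eqref{eq:contact} for most slopes $\bet$. The remaining difficulty is that $\bet$ must be normal to $\Delta^{r-1}$ at the touching point, which itself depends on $\bet$. This is where the parameters enter.

\begin{proof}[Proof of Proposition~\ref{prop:contact}]
\emph{Scales.} Fix $\beta\in(b,a)$. By~\eqref{eq:hoelder}, Lemma~\ref{lem:scales} provides $\bar\q_j$, $\rho_j$, $\lambda_j$, and a unit vector $\bnu$. The functions $f_j$ defined by~\eqref{eq:f} at the scales $(\rho_j,\lambda_j)$ satisfy
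\[
f_j(\y)\geq\max\{1,|\y|^{\beta/b}\}\geq|\y|,\qquad f_j(\bo)=1,\qquad f_j(\bar\q_j/\rho_j)=2^{1/b}.
\]
Call $(\bpi,\bxi)\in\mathcal E$ \emph{good} if, for some $K$, the system with parameter $\bpi$ has a $(b,K)$-contact at scale $(\rho_j,\lambda_j)$ for infinitely many $j$. We show that almost every point of the open set $\mathcal E'\coloneqq\{(\bpi,\bxi)\in\mathcal E:\bxi^\top\bnu>2^{1/b}\}$ is good.

\emph{Matching slope and normal.} By Assumption~\ref{ass:fam}, $\mathcal E'$ is covered by countably many compact coordinate patches $(\bxi,\bth)\in\mathcal D\times\mathcal D'$, where $\mathcal D,\mathcal D'$ are closed balls and $\bpi=\bpi(\bxi,\bth)$ is smooth. Fix one patch. For small $\q$, write the orthogonal projection of $\bxi$ onto $\Delta^{r-1}_{\bpi}(\q)^\perp$ as $\bxi+\bm F(\q,\bxi,\bth)$. The map $\bm F$ is smooth and vanishes at $\q=\bo$. Hence
\[
|\bm F|+|\partial_{\bxi}\bm F|\leq C|\q|,\qquad|\partial_{\q}\bm F|\leq C.
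\]
Fix $H\geq1$. Apply Lemma~\ref{lem:alex} to $f_j$ with $p=\beta/b$ and $K_0=1+\max_{\mathcal D}|\bxi|$ to obtain sets $\Gamma_j$ and maps $\y_j^*$. The constants $C$ below do not depend on $j$ or $H$. The right-hand side of
\begin{equation}\label{eq:fix}
\bet=\bxi+\bm F(\rho_j\y_j^*(\bet),\bxi,\bth)
\end{equation}
is $C\rho_jH$-Lipschitz in $\bet\in\R^n$. For large $j$, there is thus a unique solution $\bet_j(\bxi,\bth)$. It is continuous, and $|\bet_j-\bxi|\leq C\rho_j\leq1$. For fixed $\bth$, the solutions $\bet,\bet'$ belonging to $\bxi,\bxi'$ satisfy
\[
|\bxi-\bxi'|\leq(1+C\rho_jH)|\bet-\bet'|+C\rho_j|\bxi-\bxi'|.
\]
For large $j$, the map $\bxi\mapsto\bet_j\in\bar B_{K_0}$ therefore has a $2$-Lipschitz inverse on its image. By Lemma~\ref{lem:alex} and Fubini's theorem, the relatively open set $\mathcal Z_j\coloneqq\{(\bxi,\bth):\bet_j\notin\Gamma_j\}$ has measure at most $C/H$.

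\emph{Verifying the contact.} Let $j$ be large and $(\bxi,\bth)\notin\mathcal Z_j$. Put $\bet=\bet_j$ and $\y_0=\y_j^*(\bet)$. By~\eqref{eq:fix}, $\bet\perp\Delta_{\bpi}^{r-1}(\rho_j\y_0)$. Lemma~\ref{lem:alex} gives $|\y_0|\leq C$ and~\eqref{eq:contact} with $K=CH$. Taking $\y=\bo$ there shows $f_j(\y_0)\leq1+\bet^\top\y_0\leq C$. If $\y_0$ were zero, taking $\y=\bar\q_j/\rho_j$ would give $2^{1/b}\geq1+\bet^\top\bar\q_j/\rho_j$. This is false for large $j$, because the right-hand side tends uniformly to $1+\bxi^\top\bnu$. Hence $\rho_j\y_0$ is a $(b,CH)$-contact.

Every point of the patch that is not good thus lies in $\mathcal Z_j$ for all large $j$. By Fatou's lemma, these points are contained in a set of measure at most $C/H$. As $H$ is arbitrary, they form a null set.

\emph{Passing to the parameters.} By Assumption~\ref{ass:fam}, the set $\{\bxi^\top\bnu=0\}$ is null in $\mathcal E$. Apply Fubini's theorem in local trivializations of $\mathcal E\to\Pi$. For almost every $\bpi$, the subspace $\Delta_{\bpi}^{r-1}(\bo)^\perp$ is not orthogonal to $\bnu$, so the fiber of $\mathcal E'$ over $\bpi$ is open and nonempty, and almost every point of this fiber is good.
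\end{proof}

\section{Errors of Any Order: Lower Bound and Design}\label{sec:higher}

\subsection{The Lower Bound}\label{subsec:order}

\begin{proof}[Proof of Theorem~\ref{th:order}]
We may assume $a\leq1$. From $a(r-k)>\sigma$, we get $k\sigma/(r-k)<ra-\sigma$ and $k\sigma/(r-k)<ka\leq r-1$. Choose $\beta$ with
\begin{equation}\label{eq:beta}
\frac{k\sigma}{r-k}<\beta<\min\{ra-\sigma,\ r-1\}.
\end{equation}
Let $\ell_{\bP}$ yield certified exponential convergence. Suppose that $\hat\q_j\to\bo$, $\rho_j\to0$, and $\lambda_j>0$ satisfy
\begin{equation}\label{eq:hyp}
L(\Phi_{\bP}(\hat\q_j))\leq\lambda_j,\qquad|\q|^\beta\leq\rho_j^\beta\big(1+L(\q)/\lambda_j\big)\quad\text{on }\bar B_{R_0}.
\end{equation}
We claim that, for large $j$ and $\eps_j\coloneqq\rho_j^{\beta/(\beta+\sigma)}$,
\begin{equation}\label{eq:thin}
|\zeta(\hat\q_j)|\leq C\eps_j^r\log(1/\eps_j).
\end{equation}
Indeed, the closed loop started at rest in $\hat\q_j$ stays near the origin. On each sampling interval, it incurs a cost of at most $V_T(\x(i\delta))\leq V_T(\x(0))\leq T\lambda_j$. Since $|\Phi_{\bP}(\q)|\asymp|\q|$, it follows from~\eqref{eq:hyp} that $\int|\q|^\beta\,\dd t\leq C\eps_j^{\beta+\sigma}$ on each interval. By~\eqref{eq:zeta} and Lemma~\ref{lem:conf}(ii), $\zeta$ changes there by at most
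\[
C\int|\q|^{r-1}|\bv|\,\dd t\leq C\eps_j^{r-1-\beta}\,\eps_j^{1-\sigma}\,\eps_j^{\beta+\sigma}=C\eps_j^r.
\]
After $C\log(1/\eps_j)$ intervals, exponential convergence gives $|\zeta|\leq\eps_j^r$. This proves~\eqref{eq:thin}.

\emph{First case:} $L(\q)\geq c|\q|^\beta$ on $\bar B_{R_0}$. Then~\eqref{eq:hyp} holds with $\hat\q_j=\nabla\zeta(\bo)/j$, $\lambda_j=Cj^{-a}$, and $\rho_j^\beta=\lambda_j/c$. Now~\eqref{eq:thin} gives $j^{-1}\leq Cj^{-ra/(\beta+\sigma)}\log j$, which contradicts~\eqref{eq:beta}. So no such $\bP$ exists.

\emph{Second case:} $\liminf_{\q\to\bo}L(\q)/|\q|^\beta=0$. Take $\bar\q_j,\rho_j,\lambda_j,\bnu$ from Lemma~\ref{lem:scales}. They do not depend on $\bP$, and~\eqref{eq:hyp} holds with $\hat\q_j=\bar\q_j+\bP(\bar\q_j)$. By~\eqref{eq:beta}, $r\beta/(\beta+\sigma)>k$. Hence~\eqref{eq:thin} and Taylor's formula give
\[
o(\rho_j^k)=\zeta(\hat\q_j)=\zeta(\bar\q_j)+\rho_j^k\,\nabla\zeta(\bo)^\top\bP(\bnu)+o(\rho_j^k).
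\]
Thus $\nabla\zeta(\bo)^\top\bP(\bnu)=-\lim_j\zeta(\bar\q_j)/\rho_j^k$. The left-hand side is a nonzero linear functional of $\bP$, and the right-hand side is independent of $\bP$.
\end{proof}

\subsection{Cost Controllability of the Matching Design}\label{subsec:growth}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
The exponents $k/\bar w_i$ lie in $[1,k]$, so $S\geq c|\q|^k$ near the origin, whether $S$ is formed with $\tilde\z$ or with $\z$. As $\tilde\z-\z=O(|\q|^k)$, the two versions are comparable, and we may assume $\tilde\z=\z$. It suffices to find an input with $\int_0^\infty S^a\,\dd t\leq CS(\x)^a$.

\emph{First case:} $a\leq1$. Let $\eps=S(\x)^{1/r}\leq1$. Then $N(\z(\q))\leq\eps$, so $\dR(\bo,\q)\leq C\eps$. For~\eqref{eq:K}, follow the curves from~(G3) at a small constant speed, which takes time $O(\eps)$. For~\eqref{eq:D}, we have $|\bv|^2\leq\eps$, and every sufficiently small acceleration is available. Brake first, which takes time $O(\eps^{1/2})$ and length $O(\eps)$. Then traverse each curve from~(G3) from rest to rest, with duration and speed $O(\eps^{1/2})$.

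In both classes, the origin is reached in time $O(\eps^\sigma)$, and $\dR(\bo,\q(t))\leq C\eps$ on the way. Hence $S(\x(t))\leq C\eps^k$ by~(G2). By~\eqref{eq:trade}, the integral is at most $C\eps^{ka+\sigma}\leq C\eps^{ra}=CS(\x)^a$.

\emph{Second case:} $a>1$. Then the system is kinematic and $k=r-1$. Let $\bar N\coloneqq\max_i|z_i|^{1/\bar w_i}$, so that $S\asymp\bar N^k$. Each Taylor monomial of $\mathcal L_{\bm g_j}z_i$ has degree at least $\bar w_i-1$ with respect to the capped weights, because it either contains a variable of capped weight $k$ or keeps its degree. Hence $|\dot z_i|\leq C\bar N^{\bar w_i-1}|\bv|$, and therefore $|\frac{\dd}{\dd t}\bar N|\leq C|\bv|$ almost everywhere on $\{\bar N>0\}$. Consequently, a leg of length $O(\eps)$ that starts where $\bar N\leq\eps$ can be traversed in time $C\eps$ and contributes $O(\eps^{ka+1})$ to the integral.

Let $\eps=\bar N(\z(\q))$. Obtain $\q^0$ from $\q$ by setting all $z_i$ with $w_i<r$ to zero. The smooth map $\z(\q;\q^0)-\z(\q)+\z(\q^0)$ vanishes for $\q^0=\bo$ and for $\q^0=\q$, so it is $O(|\q^0||\q-\q^0|)=O(\eps^r)$. By~(G2), $\dR(\q,\q^0)\leq C\eps$. This is the first leg, and we stop if $\q^0=\bo$.

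Otherwise, set $\eps_i=\bar N(\z(\q^i))$ and $\z(\q^{i+1})=(1-\eps_i)\z(\q^i)$ for $i\geq0$. Then $|\q^{i+1}-\q^i|\leq C\eps_i^r$, so $\dR(\q^i,\q^{i+1})\leq C\eps_i$. Since $\eps_{i+1}^k=(1-\eps_i)\eps_i^k$, this leg contributes at most $C\eps_i^{ka+1}\leq C(\eps_i^{ka}-\eps_{i+1}^{ka})$. The recursion also forces $\sum_i\eps_i=\infty$, so the legs cover all times. The sum telescopes to at most $C\eps^{ka}\leq CS(\x)^a$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For $r\geq3$, the dependence of the design in~\cite{K26} on exact model data is not an artifact of its form. With bounded inputs, every Lipschitz cost that does not reward motion stabilizes only a null set of any nondegenerate family. Model-independent costs exist precisely up to the H\"older exponent $\sigma/(r-1)$. For chained systems and certified exponential convergence, the inequality $\min\{a,1\}(r-k)\leq\sigma$ describes which orders of the privileged coordinates may be inexact.

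We do not claim that errors of order $k\geq2$ rule out slower convergence, or that Theorem~\ref{th:order} holds without~\eqref{eq:zeta}. Terminal ingredients, time-varying weights, and costs that violate Assumption~\ref{ass:cost} are not covered by our lower bounds.

\appendix
\section{Appendix}

\subsection{Trajectories of Small Cost}

\begin{lem}\label{lem:conf}
Let Assumptions~\ref{ass:sys} and~\ref{ass:cost} hold, and let $R\in(0,R_0]$ be such that the system is defined on $\bar B_R$.
\begin{enumerate}[(i)]
\item For each $T$, there are $c,C>0$ such that every trajectory that starts at rest in $\bar B_{R/2}$ and has $J_T\leq c$ stays in $\bar B_R$ with $|\bv|\leq C$. For~\eqref{eq:K}, the constants do not depend on $T$.
\item Let $\beta,\tau,C_0>0$. Consider a trajectory in $\bar B_R$ with $|\bv|\leq C_0$ on an interval of length $\tau$, and let $e=|\q-\q_0|$ with $\q_0\in\bar B_R$. If $\int e^\beta\,\dd t\leq C_0\eps^{\beta+\sigma}$, then $e\leq C\eps$ and $|\bv|\leq C\eps^{1-\sigma}$ on this interval, where $C$ does not depend on $\eps$, $\q_0$, or the trajectory.
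\end{enumerate}
\end{lem}

\begin{proof}
(i) Until the trajectory leaves $\bar B_R$, we have $|\bv|\leq C$ for~\eqref{eq:K} and $|\bv|\leq CT$ for~\eqref{eq:D}. In order to leave, it must therefore spend a time bounded away from zero in $R/2\leq|\q|\leq R$, where $L$ has a positive minimum.

(ii) Let $E=\max e\leq2R$, and assume $E>0$. For~\eqref{eq:D}, $|\ddot\q|\leq C$, so Taylor's formula gives Landau's inequality $|\dot\q|\leq2E/h+Ch$ for $0<h\leq\tau/2$. Choosing $h=\frac\tau2\sqrt{E/(2R)}$ shows $|\bv|\asymp|\dot\q|\leq CE^{1-\sigma}$. For~\eqref{eq:K}, this bound is trivial. Hence $e\geq E/2$ on a subinterval of length at least $cE^\sigma$, and $E^{\beta+\sigma}\leq C\eps^{\beta+\sigma}$.
\end{proof}

\subsection{Choice of Scales}

The next selection is a one-sided version of the P\'olya peaks used in function theory.

\begin{lem}\label{lem:scales}
Let Assumption~\ref{ass:cost} hold, $\beta>0$, and $\liminf_{\q\to\bo}L(\q)/|\q|^\beta=0$. Then there are nonzero $\bar\q_j\to\bo$ such that, with $\rho_j=|\bar\q_j|$ and $\lambda_j=L(\bar\q_j)$, the vectors $\bar\q_j/\rho_j$ converge to some $\bnu$ and
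\[
(|\q|/\rho_j)^\beta\leq1+L(\q)/\lambda_j\qquad\text{on }\bar B_{R_0}.
\]
\end{lem}

\begin{proof}
Let $\bar\q_j$ minimize $L(\q)/|\q|^\beta$ on $1/j\leq|\q|\leq R_0$. The minima tend to zero, so $\bar\q_j\to\bo$. The inequality follows from minimality if $|\q|\geq\rho_j$ and is trivial otherwise. Finally, pass to a subsequence.
\end{proof}

\subsection{Strongly Convex Contact for Most Slopes}

The following lemma is a quantitative form of Alexandrov's theorem applied to a convex conjugate. The argument uses standard tools~\cite{EG15,CC95}. We include it because the constants must be uniform in $f$.

\begin{lem}\label{lem:alex}
For $p>1$ and $K_0\geq1$, there is $C=C(n,p,K_0)$ with the following property. Let $f$ be continuous on a closed ball $Y$ around the origin, with $f(\bo)=1$ and $f(\y)\geq|\y|^p$, and let $H\geq1$. Then there are a compact set $\Gamma\subset\bar B_{K_0}$, whose complement in $\bar B_{K_0}$ has measure at most $C/H$, and a $CH$-Lipschitz map $\y^*:\R^n\to\bar B_C$ such that, for $\bet\in\Gamma$, $\y_0=\y^*(\bet)$, and all $\y\in Y$,
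\begin{equation}\label{eq:alex}
f(\y)\geq f(\y_0)+\bet^\top(\y-\y_0)+\frac{\chi(|\y-\y_0|)}{CH}.
\end{equation}
\end{lem}

\begin{proof}
The function $f^*(\bet)=\max_{\y\in Y}(\bet^\top\y-f(\y))$ is convex. Every maximizer satisfies $|\y|^p\leq1+|\bet||\y|$, so the maximizers and $|f^*|$ are bounded by $C$ for $|\bet|\leq K_0+3$. The distributional Laplacian of $f^*$ is a nonnegative measure $\mu$. Testing with a fixed cutoff function gives $\mu(\bar B_{K_0+2})\leq C$. Define
\[
\Gamma\coloneqq\{\bet\in\bar B_{K_0}:\ \mu(B_t(\bet))\leq Ht^n\text{ for all }t\in(0,2]\}.
\]
This set is closed because $\mu(B_t(\cdot))$ is lower semicontinuous. By Vitali's covering lemma, its complement in $\bar B_{K_0}$ has measure at most $C/H$.

Let $\bet\in\Gamma$, and let $\y_0$ be a maximizer. The function $h(\bxi)=f^*(\bet+\bxi)-f^*(\bet)-\bxi^\top\y_0$ is convex and nonnegative, and $h(\bo)=0$. By Green's formula, its mean over the sphere of radius $t\leq2$ equals
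\[
c_n\int_0^t\mu(B_\tau(\bet))\,\tau^{1-n}\,\dd\tau\leq CHt^2.
\]
For $0<|\bxi|\leq1$, the value $h(\bxi)$ is at most the mean of $h$ over $B_{|\bxi|}(\bxi)$, and hence at most $2^n$ times its mean over $B_{2|\bxi|}(\bo)$. So $h(\bxi)\leq C_1H|\bxi|^2$ with some $C_1\geq1$. The definition of $f^*(\bet+\bxi)$ gives
\[
f(\y)\geq f(\y_0)+\bet^\top(\y-\y_0)+\bxi^\top(\y-\y_0)-h(\bxi).
\]
Choosing $\bxi$ in the direction of $\y-\y_0$ with length $\min\{|\y-\y_0|,1\}/(2C_1H)$ proves~\eqref{eq:alex}. In particular, the maximizer $\y^*(\bet)\coloneqq\y_0$ is unique.

For $\bet,\bet'\in\Gamma$, evaluate~\eqref{eq:alex} for each slope at the maximizer of the other and add. This gives $\chi(t)\leq CH|\bet-\bet'|\,t$ for $t=|\y^*(\bet)-\y^*(\bet')|$. Since $t\leq C$, the map $\y^*$ is $CH$-Lipschitz on $\Gamma$. Extend it to $\R^n$ by Kirszbraun's theorem and project onto $\bar B_C$.
\end{proof}

\begin{thebibliography}{99}\small

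\bibitem{MW17} M.~A. M\"uller and K.~Worthmann, ``Quadratic costs do not always work in MPC,'' \emph{Automatica}, vol.~82, pp.~269--277, 2017.

\bibitem{CGW20} J.-M. Coron, L.~Gr\"une, and K.~Worthmann, ``Model predictive control, cost controllability, and homogeneity,'' \emph{SIAM J. Control Optim.}, vol.~58, no.~5, pp.~2979--2996, 2020. Numbering as in arXiv:1906.05112.

\bibitem{REKE23} M.~Rosenfelder, H.~Ebel, J.~Krauspenhaar, and P.~Eberhard, ``Model predictive control of non-holonomic vehicles: Beyond differential-drive,'' arXiv:2205.11400, 2022.

\bibitem{WMZ16} K.~Worthmann, M.~W. Mehrez, M.~Zanon, G.~K.~I. Mann, R.~G. Gosine, and M.~Diehl, ``Model predictive control of nonholonomic mobile robots without stabilizing constraints and costs,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~24, no.~4, pp.~1394--1406, 2016.

\bibitem{K26} E.~F.~P. Krendelsberger, J.~Krauspenhaar, L.~Bold, M.~Rosenfelder, P.~Eberhard, H.~Ebel, and K.~Worthmann, ``Model predictive control: Systematic design tailored to nonholonomic systems,'' arXiv:2610.29728, 2026.

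\bibitem{LMS99} D.~A. Liz\'arraga, P.~Morin, and C.~Samson, ``Non-robustness of continuous homogeneous stabilizers for affine control systems,'' in \emph{Proc. 38th IEEE Conf. Decision and Control}, 1999.

\bibitem{BR95} M.~K. Bennani and P.~Rouchon, ``Robust stabilization of flat and chained systems,'' in \emph{Proc. European Control Conf.}, pp.~2642--2646, 1995.

\bibitem{MS99} P.~Morin and C.~Samson, ``Exponential stabilization of nonlinear driftless systems with robustness to unmodeled dynamics,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~4, pp.~1--35, 1999.

\bibitem{EG15} L.~C. Evans and R.~F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, revised ed. CRC Press, 2015.

\bibitem{CC95} L.~A. Caffarelli and X.~Cabr\'e, \emph{Fully Nonlinear Elliptic Equations}. American Mathematical Society, 1995.

\bibitem{Bel96} A.~Bella\"iche, ``The tangent space in sub-Riemannian geometry,'' in \emph{Sub-Riemannian Geometry}, pp.~1--78, Birkh\"auser, 1996.

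\bibitem{Jean14} F.~Jean, \emph{Control of Nonholonomic Systems: From Sub-Riemannian Geometry to Motion Planning}. Springer, 2014.

\bibitem{NSW85} A.~Nagel, E.~M. Stein, and S.~Wainger, ``Balls and metrics defined by vector fields I: Basic properties,'' \emph{Acta Math.}, vol.~155, pp.~103--147, 1985.

\bibitem{Mor00} D.~Morbidelli, ``Fractional Sobolev norms and structure of Carnot--Carath\'eodory balls for H\"ormander vector fields,'' \emph{Studia Math.}, vol.~139, no.~3, pp.~213--244, 2000.

\end{thebibliography}

\end{document}
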